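\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{Fusion with Too Few Measurements: The Exact Power Exponent of Nonlinear Secondary Channels under a Jacobian Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In fusion inspired channel design, a secondary channel makes $t$ noisy measurements of a signal $\bm\phi$ in order to add information about a correlated signal $\bm\theta$. We assume that the signals are jointly Gaussian with nonsingular covariance and $r$ nonzero canonical correlations, and that the noises are nondegenerate Gaussian. If $t<r$, every channel matrix misses a fixed amount of the information in $\bm\phi$, whatever its power $P$. We allow the channel to be nonlinear and impose the power constraint on its mean squared Jacobian, which for a matrix is the usual trace constraint. We prove that the least possible information loss is then of exact order
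\[
P^{-t(r-1)/(r^2-t)},\qquad 1\le t<r,\quad P\to\infty .
\]
The converse counts the points that can be resolved across a cut of the measurement space. The matching channel is continuous and is built by induction on $t$ along a thickened tree. For $t\ge r$ the loss is of order $1/P$. In white noise, a linear channel is optimal at every power if and only if $t\ge r$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

We study the two-channel system
\begin{equation}\label{eq:sys}
\bm x=\bm F\bm\theta+\bm u,\qquad \bm y=\bm g(\bm\phi)+\bm v .
\end{equation}
The matrix $\bm F$ is given, and the map $\bm g$ is to be designed so that $\bm y\in\R^t$ adds as much as possible to what $\bm x$ says about $\bm\theta$. The second sensor sees only a correlated signal $\bm\phi$, as when a camera assists a radar. Wang, Wang and Scharf \cite{WWS} posed this problem for $\bm g(\bm\phi)=\bm G\bm\phi$ with $\tr(\bm G\bm G^T)\le P$. They solved it when the conditional covariance of $\bm\phi$ given $\bm\theta$ is white, and gave gradient searches for the other cases. They also noted that the gain cannot exceed $I(\bm\theta;\bm\phi|\bm x)$, and asked how small $t$ can be made.

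For matrices, this question meets a hard limit. If $t$ is less than the number $r$ of nonzero canonical correlations between the signals, the gain stays bounded away from $I(\bm\theta;\bm\phi|\bm x)$ at every power. We ask whether the limit comes from the number of measurements or only from linearity. Since $\bm G$ is the Jacobian of the channel, its power constraint extends to nonlinear maps as $\E\|\nabla\bm g(\bm\phi)\|^2\le P$. The same quantity is used to regularize contractive autoencoders \cite{Rifai}.

Nonlinear maps that reduce dimension go back to Shannon \cite{Shannon}, who observed that they cannot be both continuous and invertible. The literature on Shannon--Kotel'nikov mappings \cite{Floor} constrains the output power, so jumps cost nothing. Its benchmark for a source of dimension $r$ is the rate-distortion order $P^{-t/r}$. For continuous encoders, topological obstructions are studied in \cite{Landweber,Batson,Kvalheim}. In particular, \cite{Batson,Kvalheim} observe that the large errors can be confined to a small set, on which the maps must vary rapidly. Alpert and Guth \cite{AG} construct continuous maps whose fibers are small outside a set of small volume. Parametric nonlinear channels can be tuned by gradient ascent on mutual information \cite{Wadayama}. To our knowledge, none of this work determines the best accuracy attainable in noise for a given mean squared Jacobian.

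This paper determines that accuracy up to constant factors. For nondegenerate Gaussian signals and noises, Theorem~\ref{thm:main} shows that the least information loss is of order $P^{-t(r-1)/(r^2-t)}$ when $t<r$. Hence any number of measurements can recover all of $I(\bm\theta;\bm\phi|\bm x)$ in the limit, and each measurement that is removed has a definite price in power. The exponent is strictly smaller than the benchmark $t/r$.

Several ideas in the proof have earlier sources. The converse adapts the cut-counting argument for thick embeddings and circuit layouts, due to Kolmogorov and Barzdin (see \cite{GG}) and to Thompson \cite{Thompson}. The construction starts from the nested collars and tree map of \cite{AG} and from the H-tree layout \cite{MeadRem}. What we add is a lower-dimensional code of the same kind inside each collar, together with a choice of collar thickness and speed that meets the converse.

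Section~\ref{sec:over} formulates the problem and relates it to estimation. Section~\ref{sec:main} gives the main result, and Section~\ref{sec:con} constructs the channel. Section~\ref{sec:dim} returns to linear channels and the choice of $t$, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\textit{Notation}: Covariances and conditional covariances are written $\bm Q_{\bm z\bm z}$ and $\bm Q_{\bm z\bm z|\bm x}$. The Euclidean, maximum and Frobenius norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. The Jacobian of $\bm g$ is $\nabla\bm g$, and $W^{1,2}$ is the Sobolev space of square integrable maps with square integrable weak Jacobian. Logarithms are natural and $h$ is differential entropy. Positive constants $c,C$ may change from line to line. They may depend on the dimensions, the covariances, $\bm F$ and fixed exponents, but never on the power or on a scale parameter.

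\section{Overview}\label{sec:over}

\subsection{Problem Statement}

Throughout the paper we assume the following.
\begin{itemize}
\item[$a1)$] The pair $(\bm\theta,\bm\phi)\in\R^p\times\R^q$ is Gaussian with mean zero and nonsingular joint covariance, and $r:=\operatorname{rank}\bm Q_{\bm\theta\bm\phi}\ge1$.
\item[$a2)$] Both $\bm u\in\R^s$ and $\bm v\in\R^t$ are zero-mean Gaussian vectors with nonsingular covariances.
\item[$a3)$] The three vectors $(\bm\theta,\bm\phi)$, $\bm u$ and $\bm v$ are independent.
\end{itemize}
The matrix $\bm F$ is arbitrary. A \textit{channel} is a map $\bm g\in W^{1,2}_{\rm loc}(\R^q;\R^t)$ with finite \textit{power}
\[
\mathcal E(\bm g)=\E\|\nabla\bm g(\bm\phi)\|^2 .
\]
For a matrix, $\mathcal E=\tr(\bm G\bm G^T)$. As in the linear case, the power controls the output variance: the Gaussian Poincar\'e inequality gives $\tr\operatorname{Cov}\bm g(\bm\phi)\le\lambda_{\max}(\bm Q_{\bm\phi\bm\phi})\,\mathcal E(\bm g)$.

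The information gain is $D(\bm g)=I(\bm\theta;\bm y|\bm x)$. Maximizing it is the same as minimizing the \textit{information loss}
\[
\Delta(\bm g)=I(\bm\theta;\bm\phi|\bm x)-D(\bm g)=h(\bm\theta|\bm x,\bm y)-h(\bm\theta|\bm x,\bm\phi).
\]
Our object of study is
\begin{equation}\label{eq:prob}
\Delta_t^\ast(P)=\inf\{\Delta(\bm g):\ \mathcal E(\bm g)\le P\}.
\end{equation}

\subsection{The Information Loss as an Estimation Error}

Put $\bm\Sigma=\bm Q_{\bm\theta\bm\theta|\bm x,\bm\phi}$. Gaussian regression gives
\begin{equation}\label{eq:reg}
\bm\theta=\bm K_1\bm\phi+\bm K_2\bm x+\bm\Sigma^{1/2}\tilde{\bm n},\qquad
\bm K_1=\bm\Sigma\bm Q_{\bm\theta\bm\theta|\bm\phi}^{-1}\bm Q_{\bm\theta\bm\phi}\bm Q_{\bm\phi\bm\phi}^{-1},
\end{equation}
where $\tilde{\bm n}$ is standard Gaussian and independent of $(\bm\phi,\bm x,\bm v)$. Since $\bm K_1$ has rank $r$, we can write $\bm\Sigma^{-1/2}\bm K_1=\bm U\bm W$, where $\bm U$ has $r$ orthonormal columns and $\bm W\in\R^{r\times q}$ has rank $r$. The vector
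\[
\bm\xi=\bm W\bm\phi\in\R^r
\]
is the part of $\bm\phi$ that matters for fusion.

\begin{lemma}\label{lem:loss}
For every channel $\bm g$,
\begin{equation}\label{eq:sand}
c\inf_{\bm f}\E\min\{1,|\bm\xi-\bm f(\bm x,\bm y)|^2\}\le\Delta(\bm g)\le\frac12\inf_{\bm f}\E|\bm\xi-\bm f(\bm x,\bm y)|^2,
\end{equation}
where the infima are over Borel estimators. Moreover, with $\bm X=\E[\nabla\bm g^T\bm Q_{\bm v\bm v}^{-1}\nabla\bm g]$,
\begin{equation}\label{eq:fisher}
\Delta(\bm g)\ge\frac12\log\det\big[\bm I_r+\bm W(\bm Q_{\bm\phi\bm\phi|\bm x}^{-1}+\bm X)^{-1}\bm W^T\big],
\end{equation}
and equality holds when $\bm g$ is linear.
\end{lemma}
The proof is in \ref{app:loss}.

Inequality \eqref{eq:fisher} is a variant of Efroimovich's inequality (see \cite{Aras}) and follows from standard Fisher information arguments \cite{Stam,Zamir}. For a matrix, $\bm X$ has rank at most $t$. For a nonlinear channel, the measured directions change with $\bm\phi$ and $\bm X$ can have full rank. This explains why nonlinearity may help. It also shows that \eqref{eq:fisher} does not account for the shortage of measurements, so that another converse is needed.

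\section{The Optimal Exponent}\label{sec:main}

\begin{Theorem}\label{thm:main}
Assume $a1)$--$a3)$, let $t\ge1$, and put
\[
\gamma=\frac{t(r-1)}{r^2-t}\quad\text{if }t<r,\qquad \gamma=1\quad\text{if }t\ge r .
\]
There are constants $0<c\le C<\infty$, depending on the dimensions, the covariances and $\bm F$, such that
\[
cP^{-\gamma}\le\Delta_t^\ast(P)\le CP^{-\gamma}\qquad\text{for all }P\ge1 .
\]
The upper bound is achieved by continuous channels.
\end{Theorem}
The proof is in \ref{app:main}. The case $t<r$ rests on two results about the unit cube. For this case we write
\[
a=\frac tr,\qquad b=\frac{t-1}{r-1},\qquad \omega=a-b=\frac{r-t}{r(r-1)},
\]
so that $\gamma=a/(1+\omega)$.

\begin{lemma}\label{lem:conv}
Let $1\le t<r$. There are $\epsilon_0,c>0$ with the following property. If $\bm g\in W^{1,2}([0,1]^r;\R^t)$ and a Borel map $\bm f$ satisfy
\[
\int_{[0,1]^r}\E_{\bm v}\min\{1,|\bm\xi-\bm f(\bm g(\bm\xi)+\bm v)|^2\}\,d\bm\xi\le\epsilon^2
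\]
with $0<\epsilon\le\epsilon_0$, then $\int\|\nabla\bm g\|^2\ge c\,\epsilon^{-2/\gamma}$.
\end{lemma}
The proof is in \ref{app:conv}.

The induction in the opposite direction needs a guarantee for noise of every size. Fix $\kappa\in(a,1)$, and let $\Omega$ be a box or the boundary of a box. A \textit{code from $\Omega$ to $\R^m$} is a triple $(\bm g,\bm f,e)$. The encoder $\bm g:\Omega\to\R^m$ is continuous and in $W^{1,2}$, the decoder $\bm f:\R^m\to\Omega$ and the \textit{error profile} $e:\Omega\to[0,\infty]$ are Borel, and
\begin{equation}\label{eq:code}
|\bm f(\bm g(\bm\xi)+\bm v)-\bm\xi|\le e(\bm\xi)(1+|\bm v|)^\kappa\qquad\text{for all }\bm\xi\in\Omega,\ \bm v\in\R^m .
\end{equation}

\begin{lemma}\label{lem:code}
Let $1\le t<r$ and $\kappa\in(a,1)$. For every $L>0$ there is a code from $[0,1]^r$ to $\R^t$ whose encoder vanishes on the boundary of the cube and which satisfies
\[
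|\bm g|\le L,\qquad \int e^2\le CL^{-2a},\qquad \int\|\nabla\bm g\|^2\le CL^{2+2\omega}.
\]
\end{lemma}
The code is constructed in Section~\ref{sec:con} and verified in \ref{app:code}.

The exponent has a simple interpretation. Suppose that the measurements fill a cube of side $L$, in units of the noise. About $L^t$ values can be resolved, so the typical error in $\bm\xi$ is at best $\epsilon=L^{-a}$. A cut through this cube meets only about $L^{t-1}$ resolvable values, and its preimage is a hypersurface in $\R^r$. On that hypersurface the error is at best $\delta=L^{-b}$, which is much larger than $\epsilon$. The channel must therefore do most of its moving on a set of probability about $\epsilon^2/\delta^2=L^{-2\omega}$. Covering a distance $L$ on such a set takes power $L^{2+2\omega}$, and so $\epsilon^2$ is of order $P^{-a/(1+\omega)}$.

\section{Construction of the Channel}\label{sec:con}

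We prove Lemma~\ref{lem:code} by induction on $t$, with $r-t$ and $\kappa$ fixed. The encoder is constant on many small cells and moves only in thin collars that surround groups of cells. In a collar, one output records the progress of the move. The other $t-1$ outputs report the position along the collar, using the code for the pair $(r-1,t-1)$.

\subsection{A Code for the Surface of a Box}

\begin{lemma}\label{lem:surf}
Let $1\le t<r$. If $t\ge2$, suppose that Lemma~\ref{lem:code} holds for $(r-1,t-1)$. Let $B\subset\R^r$ be a box centered at the origin with sides in $[1/2,2]$, and let $\Lambda\ge1$ and $0<\eta\le\Lambda^{-2\omega}$. Then there are a code $(\bm H,\bm f_H,e_H)$ from $\partial B$ to $\R^{t-1}$ and a $\Lambda^{-\omega}$-Lipschitz function $w:\partial B\to(0,\eta/2]$ such that $|\bm H|\le\Lambda$, $e_H\ge\Lambda^{-\kappa}$ and
\begin{equation}\label{eq:surf}
\int_{\partial B}e_H^2\le C\Lambda^{-2b},\qquad
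\int_{\partial B}\Big(\frac{\Lambda^2}{w}+w\|\nabla\bm H\|^2\Big)\le\frac{C\Lambda^2}{\eta}.
\end{equation}
If $t=1$, then in addition $e_H\ge1$.
\end{lemma}
The proof is in \ref{app:surf}.

The function $w$ is the thickness of the \textit{collar}
\[
\{(1-\tau w(\bm z))\bm z:\ \bm z\in\partial B,\ 0\le\tau\le1\}.
\]
We use $(\bm z,\tau)$ as coordinates on it. The radial projection $\bm z(\bm\xi)$ onto $\partial B$ satisfies $\|\nabla\bm z\|\le C/|\bm\xi|$, and $w\le1/2$. Hence, on the collar,
\begin{equation}\label{eq:coord}
c\,w\,d\bm z\,d\tau\le d\bm\xi\le C\,w\,d\bm z\,d\tau,\qquad |\nabla\tau|\le C/w,\qquad\|\nabla\bm z\|\le C .
\end{equation}
The rest of the box is its \textit{core}. It is the image of $B$ under the map $\bm\xi\mapsto(1-w(\bm z(\bm\xi)))\bm\xi$. Differentiation shows that this map and its inverse $\bm\xi\mapsto\bm\xi/(1-w(\bm z(\bm\xi)))$ are both $(1+C\Lambda^{-\omega})$-Lipschitz on $\R^r$.

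\subsection{A Tree of Cells and a Tree of Measurements}

Let $L=2^{N/t}$ for an integer $N\ge0$, and let $\beta=(1-a/\kappa)/(2t)$. For $0\le j\le N$ define
\begin{gather*}
L_j=2^{j/t},\qquad d_j=2^{j/r}=L_j^a,\qquad \alpha_j=2^{-\beta\min\{j,N-j\}},\\
\ell_j=L_j\sum_{i=0}^j\alpha_i,\qquad R_j=\alpha_jL_j,\qquad \eta_j=\alpha_j^3L_j^{-2\omega}.
\end{gather*}
Note that $\alpha_0=1$, $\sum_j\alpha_j\le C$ and $\alpha_j\ge L_j^{-\beta t}$. These facts and $L_{j-kt}=2^{-k}L_j$ give
\begin{gather}
R_j\le L_j\le\ell_j\le CL_j,\qquad R_j\le R_{j+1}\le2^{2/t}R_j,\qquad d_j\le R_j^\kappa,\label{eq:scales}\\
\ell_j-\sum_{1\le k\le j/t}\ell_{j-kt}\ge R_j .\label{eq:margin}
\end{gather}

Take a complete binary tree with its root at level $N$ and its leaves at level $0$. The parent of a node $\nu$ is denoted $\bar\nu$. The two children of a node carry the signs $+$ and $-$.

\textit{Cells in the signal space.} Let $B_0=[-1/2,1/2]^r$, and obtain the centered box $B_{j+1}$ from $B_j$ by doubling one side, taking the $r$ sides in cyclic order. Then $B_j$ has volume $2^j$, and $B_j/d_j$ has sides in $[1/2,2]$. For $j<N$, apply Lemma~\ref{lem:surf} to $B_j/d_j$ with $\Lambda=L_j$ and $\eta=\eta_j$. After scaling by $d_j$, this gives a collar of $B_j$ and a map $\Psi_j$ from $B_j$ onto its core. The box $B_N$ has no collar, and $\Psi_N$ is the identity.

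Let $T_j^\pm$ be the translations of $B_j$ onto the two halves of $B_{j+1}$. The chart of the root is the identity on $B_N$. A node $\nu$ of level $j<N$ and sign $\pm$ has the chart
\[
\Phi_\nu=\Phi_{\bar\nu}\circ\Psi_{j+1}\circ T_j^\pm .
\]
The \textit{cell} $V_\nu$, the \textit{collar of $\nu$} and the \textit{core of $\nu$} are the images under $\Phi_\nu$ of $B_j$, its collar and its core. Thus the core of a node that is not a leaf is the union of the cells of its children. Since $\prod_j(1+CL_j^{-\omega})\le C$, all charts are $C$-bi-Lipschitz. In particular, $V_\nu$ has diameter at most $Cd_j$.

\textit{Hubs in the measurement space.} Let $\bm i_0,\bm i_1,\ldots$ run cyclically through the $t$ standard unit vectors of $\R^t$. The root has the hub $\bm 0$. A node $\nu$ of level $j<N$ and sign $\pm$ has the hub
\[
\bm o_\nu=\bm o_{\bar\nu}\pm\ell_j\bm i_j .
\]
Relative to $\nu$, write a point of $\R^t$ as
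\[
\bm y=\bm o_{\bar\nu}\pm\hat\sigma\ell_j\bm i_j+\bm y_\perp,\qquad \bm y_\perp\perp\bm i_j,
\]
and put $\hat\psi=\min\{\hat\sigma,1-\hat\sigma\}$. If $t\ge2$, the \textit{spindle} of $\nu$ is the double cone
\[
S_\nu=\{\bm y:\ |\bm y_\perp|<R_j\hat\psi/2\},
\]
whose tips are the two hubs. If $t=1$, or if $\nu$ is the root, put $S_\nu=\emptyset$.

\subsection{The Encoder and the Decoder}

Fix $\mu$ with $1/2<\mu<\min\{1,1/(2\kappa)\}$. Define $\sigma$ on $[0,1]$ by $\sigma(\tau)=\frac12(2\tau)^\mu$ for $\tau\le1/2$ and $\sigma(1-\tau)=1-\sigma(\tau)$. Put $\psi=\min\{\sigma,1-\sigma\}$. Then
\begin{equation}\label{eq:speed}
\sigma'\ge\frac12,\qquad\int_0^1(\sigma')^2<\infty,\qquad\int_0^1\psi^{-2\kappa}<\infty .
\end{equation}
This choice makes the encoder move quickly near the tips of a spindle, where there is little room to report a position.

On the core of a leaf $\nu$, set $\bm g=\bm o_\nu$. On the collar of a node $\nu$ of level $j$ and sign $\pm$, set
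\begin{equation}\label{eq:enc}
\bm g=\bm o_{\bar\nu}\pm\sigma(\tau)\ell_j\bm i_j+\frac18\alpha_j\psi(\tau)\bm H(\bm z).
\end{equation}
Here $(\bm z,\tau)$ are the collar coordinates, and $\bm H$ is the surface encoder of level $j$, with $\R^{t-1}$ identified with $\bm i_j^\perp$. The last term has norm at most $R_j\psi(\tau)/8\le R_j/16$.

The decoder walks down the tree.
\begin{center}
\begin{tabular}{p{0.93\textwidth}}
\hline
Algorithm: Tree Decoder $\bm f$\\
\hline
{\bf Input:} $\bm y\in\R^t$. Start at the root. At a node $\nu$ of level $j$:\\
1. If $\bm y\in S_\nu$, return the point of the collar of $\nu$ with coordinates $\hat{\bm z}=\bm f_H\big(8\bm y_\perp/(\alpha_j\hat\psi)\big)$ and $\hat\tau=\sigma^{-1}(\hat\sigma)$.\\
2. Otherwise, if $\nu$ is a leaf, return $\Phi_\nu(\bm 0)$.\\
3. Otherwise, move to the child whose sign is that of $(\bm y-\bm o_\nu)^T\bm i_{j-1}$, taking $+$ in case of a tie.\\
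\hline
\end{tabular}
\end{center}

\section{Discussion on the Number of Measurements}\label{sec:dim}

By Theorem~\ref{thm:main}, a small loss $\Delta$ requires power of order $\Delta^{-1/\gamma}$. Table~\ref{tab:exp} lists the first exponents. They do not depend on the primary channel, on the color of the noise, or on the sizes of the nonzero canonical correlations.

\begin{table}[htbp]
\centering
\begin{tabular}{c|ccccc}
\hline
 & $t=1$ & $t=2$ & $t=3$ & $t=4$ & $t=5$\\
\hline
$r=2$ & $1/3$ & $1$ & $1$ & $1$ & $1$\\
$r=3$ & $1/4$ & $4/7$ & $1$ & $1$ & $1$\\
$r=4$ & $1/5$ & $3/7$ & $9/13$ & $1$ & $1$\\
$r=5$ & $1/6$ & $8/23$ & $6/11$ & $16/21$ & $1$\\
\hline
\end{tabular}
\caption{The exponent $\gamma$ for $t$ measurements and $r$ nonzero canonical correlations.}\label{tab:exp}
\end{table}

We can also say when the restriction to matrices in \cite{WWS} is harmless. Let $\lambda_1\ge\cdots\ge\lambda_r>0$ be the eigenvalues of $\bm Q_{\bm\xi\bm\xi|\bm x}$.

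\begin{Theorem}\label{thm:lin}
Assume $a1)$--$a3)$.
\begin{itemize}
\item[(i)] If $t<r$, every linear channel has loss at least $\frac12\sum_{i>t}\log(1+\lambda_i)$. Hence no linear channel solves \eqref{eq:prob} when $P$ is sufficiently large.
\item[(ii)] If $t\ge r$ and $\bm Q_{\bm v\bm v}=\sigma_{\bm v}^2\bm I_t$, then for every $P>0$ problem \eqref{eq:prob} is solved by a matrix with at most $r$ nonzero rows.
\end{itemize}
\end{Theorem}
The proof is in \ref{app:lin}. Among matrices, the rank bound in (ii) is familiar from the wiretap channel \cite{LC}.

The advantage of a nonlinear channel can appear at moderate power.

\begin{example}
Let $p=q=2$, $t=1$, $\bm F=\bm 0$, $\bm Q_{\bm\theta\bm\theta}=\bm Q_{\bm\phi\bm\phi}=\bm I_2$, $\bm Q_{\bm\theta\bm\phi}=\frac12\bm I_2$ and $\bm Q_{\bm v\bm v}=1$. Then $\bm Q_{\bm\phi\bm\phi|\bm\theta}=\frac34\bm I_2$, which is the case solved in \cite{WWS}. The best matrix has gain $-\frac12\log\big(1-\frac{P}{4(1+P)}\big)$. The channel
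\[
g(\bm\phi)=\sqrt{P-2\epsilon^2}\,\phi_1+\epsilon\,\phi_1\phi_2
\]
also has power $P$. The squared correlations of $\phi_1$ with $y$ and of $\phi_2$ with $y^2$ are
\[
k_1=\frac{P}{1+P}-\frac{(2+P)\epsilon^2}{(1+P)^2}+O(\epsilon^4),\qquad
k_2=\frac{2P\epsilon^2}{(1+P)^2}+O(\epsilon^4).
\]
Regressing $\theta_1$ on $y$ and $\theta_2$ on $y^2$ gives $D(g)\ge-\frac12\sum_i\log(1-k_i/4)$. The coefficient of $\epsilon^2$ in this bound has the sign of $P^2-2P-4$. So a small quadratic term beats every matrix as soon as $P>1+\sqrt5$, which is about $5.1$ dB.
\end{example}

\section{Conclusions}\label{sec:end}

For nondegenerate Gaussian models, we have found the exact order of the information lost by the best secondary channel with $t$ outputs and mean squared Jacobian at most $P$. With fewer measurements than nonzero canonical correlations, the loss of a matrix has a positive floor, while the optimal loss decays as $P^{-t(r-1)/(r^2-t)}$. Lemmas~\ref{lem:conv} and~\ref{lem:code} give the same order for the least mean squared error with which a uniform source in $[0,1]^r$ can be sent over $t<r$ Gaussian channels under this constraint. For $t<r$, we have not determined the leading constant, or the smallest power at which matrices cease to be optimal.

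\appendix

\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

Let $O=(\bm x,\bm y)$ and $\bm n=\bm U^T\tilde{\bm n}$. By \eqref{eq:reg}, $\bm\Sigma^{-1/2}(\bm\theta-\bm K_2\bm x)=\bm U\bm\xi+\tilde{\bm n}$. The component of $\tilde{\bm n}$ orthogonal to the columns of $\bm U$ is independent of $(\bm\xi,\bm n,O)$. Therefore
\begin{equation}\label{eq:lossform}
\Delta(\bm g)=h(\bm\xi+\bm n|O)-h(\bm n)=\E\,{\rm KL}(\mathcal N_{\bm\xi}\,\|\,\mathcal M_O).
\end{equation}
Here $\mathcal N_{\bm\xi}$ is the Gaussian law with mean $\bm\xi$ and covariance $\bm I_r$, and $\mathcal M_O$ is the law of $\bm\xi+\bm n$ given $O$. Replacing $\mathcal M_O$ by $\mathcal N_{\bm f(O)}$ can only increase the expected divergence. This proves the upper bound in \eqref{eq:sand}.

For the lower bound, let $\bm\xi'$ be a conditionally independent copy of $\bm\xi$ given $O$. The divergence dominates the squared Hellinger distance $\int(\sqrt{p_1}-\sqrt{p_2})^2$. Between $\mathcal N_{\bm\xi}$ and $\mathcal N_{\bm\xi'}$ the latter equals $2(1-\exp(-|\bm\xi-\bm\xi'|^2/8))$. The triangle inequality through $\mathcal M_O$ gives
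\[
4\Delta(\bm g)\ge2\,\E\big[1-\exp(-|\bm\xi-\bm\xi'|^2/8)\big]\ge c\,\E\min\{1,|\bm\xi-\bm\xi'|^2\}.
\]
We can realize $\bm\xi'$ as a Borel function of $O$ and an independent uniform variable. Fixing a value of this variable that does no worse than the average gives the required estimator.

For \eqref{eq:fisher}, note that the conditional density of $\bm\phi$ given $O$ has the score
\[
\bm s_1=-\bm Q_{\bm\phi\bm\phi|\bm x}^{-1}(\bm\phi-\E[\bm\phi|\bm x])+\nabla\bm g(\bm\phi)^T\bm Q_{\bm v\bm v}^{-1}\bm v .
\]
Its second moment is $\bm J=\bm Q_{\bm\phi\bm\phi|\bm x}^{-1}+\bm X$. In particular, this density has an integrable weak gradient for almost every $O$. Let $\bm s_2$ be the score of $\bm\xi+\bm n$ given $O$. Differentiating the convolution and integrating by parts gives
\[
\E[-\bm n\,|\,\bm\xi+\bm n,O]=\bm s_2,\qquad \E[\bm s_1\,|\,\bm\xi+\bm n,O]=\bm W^T\bm s_2 .
\]
Put $\bm Y=\bm I_r+\bm W\bm J^{-1}\bm W^T$. Then $\bm Y\bm s_2$ is a conditional expectation of $\bm W\bm J^{-1}\bm s_1-\bm n$, whose second moment is $\bm Y$. Hence $\E[\bm s_2\bm s_2^T]\preceq\bm Y^{-1}$.

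Stam's inequality \cite{Stam,DCT}, after a linear change of variables, says that a vector with Fisher information matrix $\bm J_0$ has entropy at least $\frac12\log\det(2\pi{\rm e}\,\bm J_0^{-1})$. Applying it conditionally on $O$ and using the concavity of $\log\det$, we get $h(\bm\xi+\bm n|O)\ge\frac12\log\det(2\pi{\rm e}\,\bm Y)$. With \eqref{eq:lossform}, this is \eqref{eq:fisher}. If $\bm g$ is linear, then $\bm\phi$ given $O$ is Gaussian with covariance $\bm J^{-1}$, and equality holds. \qed

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

We use the representative of $\bm g$ that is absolutely continuous on almost every line parallel to an axis.

\textit{Step 1: removing the noise.} Let $\bm z$ be uniform on $[0,1)^t$, and let $\lfloor\cdot\rfloor$ act on each coordinate. The vector $\lfloor\bm g(\bm\xi)\rfloor+\bm z-\bm g(\bm\xi)$ is uniform on a unit cube inside $[-1,1]^t$, where the density of $\bm v$ is bounded below. So there is a fixed $\bm z$ for which
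\[
\hat{\bm\xi}=\bm f(\lfloor\bm g(\bm\xi)\rfloor+\bm z),\qquad e(\bm\xi)=\min\{1,|\bm\xi-\hat{\bm\xi}|\}
\]
satisfy $\int e^2\le C\epsilon^2$.

\textit{Step 2: the spread of the measurements.} Let $m_0=4^{-t}/2$. Let $L$ be the least positive integer such that, for some $\bm y_0$, the set
\[
E_0=\{\bm\xi:|\bm g(\bm\xi)-\bm y_0|_\infty\le L\}
\]
has volume at least $m_0$. By Markov's inequality, $e\le C\epsilon$ on a part of $E_0$ of volume at least $m_0/2$, and $C\epsilon<1$ if $\epsilon_0$ is small. On $E_0$ the estimate $\hat{\bm\xi}$ takes at most $(2L+2)^t$ values. So this part of $E_0$ is covered by $(2L+2)^t$ balls of radius $C\epsilon$, and
\begin{equation}\label{eq:spread}
L\ge c\,\epsilon^{-1/a}.
\end{equation}
In particular, $L\ge2$ if $\epsilon_0$ is small. A cube of half-side $2L$ is then covered by $4^t$ cubes of half-side $L-1$. By the minimality of $L$, the set $E_1=\{|\bm g-\bm y_0|_\infty>2L\}$ has volume at least $1-4^tm_0=1/2$.

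\textit{Step 3: crossing one cut.} For $k=L,\ldots,2L-1$ put
\[
A_k=\{k<|\bm g-\bm y_0|_\infty<k+1\},\qquad
\chi_k=\min\{1,\max\{0,|\bm g-\bm y_0|_\infty-k\}\}.
\]
Then $\chi_k=0$ on $E_0$, $\chi_k=1$ on $E_1$, and $|\nabla\chi_k|\le\|\nabla\bm g\|1_{A_k}$ almost everywhere. On $A_k$ the estimate $\hat{\bm\xi}$ takes its values in a set $Z_k$ of at most $CL^{t-1}$ points. Let $\delta=c_1L^{-b}$, where $0<c_1\le1$ is a constant.

Choose two independent uniform points of the cube, and join them by changing one coordinate at a time, in order. Each of the $r$ legs lies on a line whose other $r-1$ coordinates are uniformly distributed. The probability that the path comes within $\delta$ of $Z_k$ is therefore at most
\[
r|Z_k|(2\delta)^{r-1}\le Cc_1^{r-1}.
\]
Fix $c_1$ so that this is at most $m_0/4$. Then, with probability at least $m_0/4$, the path starts in $E_0$, ends in $E_1$, and stays farther than $\delta$ from $Z_k$. Along such a path, $|\nabla\chi_k|$ has integral at least $1$. Taking expectations gives
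\[
\frac{m_0}{4}\le r\int_{\{\operatorname{dist}(\cdot,Z_k)>\delta\}}|\nabla\chi_k|\le r\int_{A_k\cap\{e\ge\delta\}}\|\nabla\bm g\| .
\]

\textit{Step 4: summing over the cuts.} The $L$ sets $A_k$ are disjoint, and $\{e\ge\delta\}$ has volume at most $C\epsilon^2/\delta^2$. By the Cauchy--Schwarz inequality,
\[
cL\le\int_{\{e\ge\delta\}}\|\nabla\bm g\|\le\frac{C\epsilon}{\delta}\Big(\int\|\nabla\bm g\|^2\Big)^{1/2}.
\]
Since $b<1$, \eqref{eq:spread} now gives
\[
\Big(\int\|\nabla\bm g\|^2\Big)^{1/2}\ge\frac{cL^{1-b}}{\epsilon}\ge c\,\epsilon^{-(1+a-b)/a}=c\,\epsilon^{-1/\gamma}.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:surf}}\label{app:surf}

If $t=1$, then $b=0$. Take $\bm H=0$, a constant decoder, $e_H=2\sqrt r$ and $w=\eta/2$.

Let $t\ge2$. Then $r\ge3$ and $a\le2b$. For the pair $(r-1,t-1)$, the exponents $a$ and $\omega$ become $b$ and $\omega'=\omega r/(r-2)$. The same $\kappa$ is allowed, because $b<a$.

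\textit{Patches.} Let $n=\lceil\Lambda^{\omega/2}\rceil$, and cut each face of $B$ into $n^{r-1}$ congruent boxes, called patches. Put $R=c_2\Lambda n^{-1/b}$. For a small constant $c_2\le1$, the ball of radius $\Lambda$ about the origin of $\R^{t-1}$ contains $2rn^{r-1}$ disjoint balls of radius $2R$. Assign one of them to each patch. Let $(\bm g',\bm f',e')$ be the code of Lemma~\ref{lem:code} for $(r-1,t-1)$ at size $R$, carried to each patch by an affine map. On a patch, let $\bm H_0$ be $\bm g'$ plus the center of the assigned ball. The decoder $\bm f_H$ selects the patch with the nearest center, subtracts that center, and applies $\bm f'$.

If $|\bm v|<R$, the correct patch is selected. Otherwise the error is at most $C\le CR^{-\kappa}|\bm v|^\kappa$. So $\bm H_0$ satisfies \eqref{eq:code} with the profile $e_0=C(e'/n+R^{-\kappa})$, and $e_0\ge\Lambda^{-\kappa}$ if we take $C\ge1$. The first term has mean square at most $Cn^{-2}R^{-2b}\le C\Lambda^{-2b}$. For the second term, $R\ge c\Lambda^{1-\omega/(2b)}$, and $a\le2b$ gives
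\[
\kappa\Big(1-\frac{\omega}{2b}\Big)\ge a\Big(1-\frac{\omega}{2b}\Big)\ge a-\omega=b .
\]
Hence $\int e_0^2\le C\Lambda^{-2b}$.

Summing over the patches, we also have
\begin{equation}\label{eq:tang}
\int\|\nabla\bm H_0\|^2\le Cn^2R^{2+2\omega'}\le C\Lambda^{2+4\omega}.
\end{equation}
For $r\ge4$, the last step follows from $nR\le\Lambda$ and $\omega'\le2\omega$. For $r=3$ we have $t=2$, $b=\omega'=1/2$ and $\omega=1/6$. In that case $n^2R^3\le\Lambda^3n^{-4}\le\Lambda^{8/3}=\Lambda^{2+4\omega}$.

\textit{Joining the patches.} The map $\bm H_0$ jumps between patches. We remove the jumps in a very narrow strip, and make the collar thin there. Let $m(\bm z)$ be the distance from $\bm z$ to the union of the relative boundaries of the patches. For every $\varrho>0$, the set $\{m<\varrho\}$ has area at most $Cn\varrho$. Put
\[
m_1=\Lambda^{-3},\qquad \bm H=\min\{1,m/m_1\}\bm H_0,\qquad
w=\tfrac12\min\big\{\eta,\ \Lambda^{-\omega}\max\{m,m_1\}\big\}.
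\]
Then $\bm H$ is continuous and in $W^{1,2}$, $|\bm H|\le\Lambda$, and $w$ has the stated range and Lipschitz constant. The function $e_H=e_0+2\sqrt r\,1_{\{m<m_1\}}$ is an error profile for $\bm H$. Since $nm_1\le C\Lambda^{-2}$, it satisfies the first bound in \eqref{eq:surf}.

For the second bound we use $n\le2\Lambda^{\omega/2}$ and $\eta\le\Lambda^{-2\omega}$. First,
\[
\int\frac1w\le\frac C\eta+C\Lambda^\omega n(1+\log\Lambda)\le\frac C\eta .
\]
Second, on $\{m<m_1\}$ we have $w\le\Lambda^{-\omega}m_1$, and the cutoff adds at most $\Lambda/m_1$ to $\|\nabla\bm H\|$. With \eqref{eq:tang}, this gives
\[
\int w\|\nabla\bm H\|^2\le C\eta\Lambda^{2+4\omega}+C\,\Lambda^{-\omega}m_1\cdot\frac{\Lambda^2}{m_1^2}\cdot nm_1\le\frac{C\Lambda^2}{\eta}.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

For $L\le1$, take $\bm g=\bm 0$, a constant decoder and $e=\sqrt r$. For $L>1$ we may assume $L=2^{N/t}$, at the cost of constant factors. It is also enough to obtain $|\bm g|\le CL$. Indeed, if $(\bm g,\bm f,e)$ is a code and $0<\lambda\le1$, then so is $(\lambda\bm g,\bm f(\cdot/\lambda),\lambda^{-\kappa}e)$.

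Lemma~\ref{lem:surf} is available unconditionally for $t=1$, and by the induction hypothesis for $t\ge2$. Take $\bm g$ and $\bm f$ from Section~\ref{sec:con}. On the collar of $\nu$, the map $\bm g$ equals $\bm o_{\bar\nu}$ on the outer boundary and $\bm o_\nu$ on the inner boundary. So $\bm g$ is continuous on $B_N$ and vanishes on $\partial B_N$. By \eqref{eq:scales}, $|\bm g|\le C\sum_jL_j\le CL$. Below, $\bm y=\bm g(\bm\xi)+\bm v$.

\textit{Step 1: the decoder finds the right cell.} We claim that if $\bm\xi$ is in the core of a node $\nu$ of level $j$ and $|\bm v|<R_j/8$, then the decoder reaches $\nu$.

Let $\nu'$ be $\nu$ or an ancestor of $\nu$, of level $k<N$ and sign $\pm$. Then $\bm\xi$ is in the core of $\nu'$. By \eqref{eq:enc}, $\bm g(\bm\xi)-\bm o_{\nu'}$ is a sum $\sum_{i<k}c_i\ell_i\bm i_i$ with $|c_i|\le1$, plus a vector of norm at most $R_k/16$. Hence \eqref{eq:margin} and $R_j\le R_k$ give
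\[
\pm(\bm y-\bm o_{\bar\nu'})^T\bm i_k\ge R_k-\frac{R_k}{16}-\frac{R_k}{8}>\frac{R_k}{2}.
\]
If $t\ge2$, the axis of $S_{\bar\nu'}$ passes through $\bm o_{\bar\nu'}$ and is perpendicular to $\bm i_k$. All of this spindle lies within $R_{k+1}/4\le R_k/2$ of its axis. So $\bm y\notin S_{\bar\nu'}$, and this is trivially true when the spindle is empty. The decoder therefore moves from $\bar\nu'$ to $\nu'$, which proves the claim.

It follows that, for $\bm\xi$ in the core of a node of level $j$ and for every $\bm v$,
\begin{equation}\label{eq:coarse}
|\bm f(\bm y)-\bm\xi|\le C(d_j+|\bm v|^\kappa).
\end{equation}
To see this, let $k\ge j$ be the least level such that $|\bm v|<R_k/8$ or $k=N$. The decoder reaches a node of level $k$ whose core contains $\bm\xi$, so its error is at most $Cd_k$. If $k>j$, then $|\bm v|\ge R_{k-1}/8$, and \eqref{eq:scales} gives $d_k\le2R_{k-1}^\kappa\le C|\bm v|^\kappa$.

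\textit{Step 2: the error profile.} On the cores of the leaves, \eqref{eq:coarse} shows that $e=C$ satisfies \eqref{eq:code}. On the collar of a node $\nu$ of level $j$, we show that
\begin{equation}\label{eq:prof}
e=C+Cd_j\,e_H(\bm z)\,(\alpha_j\psi(\tau))^{-\kappa}
\end{equation}
does so. We may assume $\psi=\psi(\tau)>0$. The collar lies in the core of $\bar\nu$ and $d_{j+1}\le2d_j$, so \eqref{eq:coarse} holds on it. This settles the case $t=1$, in which $e_H\ge1$. It also settles the case $|\bm v|\ge R_j\psi/8$, because then $e_H\ge L_j^{-\kappa}$ gives $e_H(\alpha_j\psi)^{-\kappa}|\bm v|^\kappa\ge8^{-\kappa}$.

Suppose now that $t\ge2$ and $|\bm v|<R_j\psi/8$. In the coordinates of $\bm y$ relative to $\nu$,
\[
|\hat\psi-\psi|\le|\hat\sigma-\sigma(\tau)|\le\frac{|\bm v|}{\ell_j}\le\frac\psi8,\qquad
|\bm y_\perp|<\frac{R_j\psi}{4}<\frac{R_j\hat\psi}{2}.
\]
So $\bm y\in S_\nu$. The spindles $S_\nu$ and $S_{\bar\nu}$ are disjoint: they lie in open cones with apex $\bm o_{\bar\nu}$, half-angle $\arctan(1/2)$ and perpendicular axes. By Step~1, the decoder reaches $\bar\nu$. It then moves to $\nu$, since $\hat\sigma>0$, and stops there. Using $|\bm H|\le L_j\le\ell_j$, we have
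\[
\Big|\frac{8\bm y_\perp}{\alpha_j\hat\psi}-\bm H(\bm z)\Big|\le L_j\frac{|\psi-\hat\psi|}{\hat\psi}+\frac{8|\bm v|}{\alpha_j\hat\psi}\le\frac{C|\bm v|}{\alpha_j\psi}.
\]
Property \eqref{eq:code} of the surface code then gives
\[
|\hat{\bm z}-\bm z|\le Ce_H(\bm z)(\alpha_j\psi)^{-\kappa}(1+|\bm v|)^\kappa .
\]
Since $\sigma'\ge1/2$ and $|\bm v|\le L_j$, we also have
\[
|\hat\tau-\tau|\le2|\bm v|/L_j\le2(|\bm v|/L_j)^\kappa\le2e_H(\bm z)|\bm v|^\kappa .
\]
A point of the collar is a $Cd_j$-Lipschitz function of $(\bm z,\tau)$. Thus \eqref{eq:prof} is a valid profile.

\textit{Step 3: the mean squared error.} We average over $B_N$, which has volume $2^N$. There are $2^{N-j}$ collars of level $j$. By \eqref{eq:coord} and the bi-Lipschitz bound on the charts, each has volume element at most $C2^jw\,d\bm z\,d\tau$. By \eqref{eq:surf} and \eqref{eq:speed}, the square of the second term of \eqref{eq:prof} contributes at level $j$ at most
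\[
C\eta_j\,d_j^2\,L_j^{-2b}\,\alpha_j^{-2\kappa}=C\alpha_j^{3-2\kappa}\le C\alpha_j .
\]
Since $\sum_j\alpha_j\le C$, the average of $e^2$ is at most $C$.

\textit{Step 4: the power.} On a collar of level $j$, \eqref{eq:enc} and \eqref{eq:coord} give
\[
\|\nabla\bm g\|^2\le\frac{C}{d_j^2}\Big(\frac{L_j^2\,\sigma'(\tau)^2}{w^2}+\|\nabla\bm H\|^2\Big).
\]
By \eqref{eq:surf} and \eqref{eq:speed}, level $j$ contributes to the average of $\|\nabla\bm g\|^2$ at most
\[
\frac{CL_j^2}{d_j^2\eta_j}=CL_j^{2-2b}\alpha_j^{-3}\le CL^{2-2b}\,2^{-(N-j)(2(1-b)/t-3\beta)}.
\]
Now $3\beta t=\frac32(1-a/\kappa)<2(1-b)$, so these contributions sum to at most $CL^{2-2b}$. The map $\bm g$ is continuous, and it is in $W^{1,2}$ on each of finitely many pieces with Lipschitz interfaces. Hence $\bm g\in W^{1,2}(B_N)$.

Finally, map $B_N$ affinely onto the unit cube. Up to constant factors, this divides errors by $d_N=L^a$ and multiplies derivatives by $L^a$. We obtain $\int e^2\le CL^{-2a}$ and $\int\|\nabla\bm g\|^2\le CL^{2-2b+2a}=CL^{2+2\omega}$. This closes the induction. \qed

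\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textit{The case $t\ge r$.} Every channel of power at most $P$ has $\bm X\preceq CP\bm I_q$, so \eqref{eq:fisher} gives $\Delta(\bm g)\ge c/P$ for $P\ge1$. The matrix $\sqrt P\,\bm W/\|\bm W\|$, padded with zero rows, allows $\bm\xi$ to be estimated with mean squared error at most $C/P$. By \eqref{eq:sand}, its loss is at most $C/P$.

\textit{The lower bound for $t<r$.} Let $\mathcal E(\bm g)\le P$. By \eqref{eq:fisher}, $\Delta(\bm g)>0$. By \eqref{eq:sand}, some estimator satisfies $\E\min\{1,|\bm\xi-\bm f(\bm x,\bm y)|^2\}\le C\Delta(\bm g)$. Complete $\bm\xi$ to linear coordinates $(\bm\xi,\bm\zeta)$ for $\bm\phi$. The vector $(\bm\xi,\bm\zeta,\bm x)$ has a nondegenerate Gaussian density, which is bounded below on $[0,1]^{q+s}$. By Fubini's theorem and Markov's inequality, there is a value of $(\bm\zeta,\bm x)$ for which $\bm g(\cdot,\bm\zeta)\in W^{1,2}([0,1]^r)$ and
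\begin{gather*}
\int_{[0,1]^r}\|\nabla_{\bm\xi}\bm g(\bm\xi,\bm\zeta)\|^2d\bm\xi\le CP,\\
\int_{[0,1]^r}\E_{\bm v}\min\{1,|\bm\xi-\bm f(\bm x,\bm g(\bm\xi,\bm\zeta)+\bm v)|^2\}\,d\bm\xi\le C\Delta(\bm g)=:\epsilon^2 .
\end{gather*}
If $\epsilon>\epsilon_0$, then $\Delta(\bm g)\ge c\ge cP^{-\gamma}$. Otherwise Lemma~\ref{lem:conv} gives $P\ge c\,\epsilon^{-2/\gamma}$, and again $\Delta(\bm g)\ge cP^{-\gamma}$.

\textit{The upper bound for $t<r$.} We move the Gaussian vector into the cube and use subtractive dither, as in randomized quantization \cite{ZF}. Take the code $(\bm g,\bm f,e)$ of Lemma~\ref{lem:code}. Since $\bm g$ vanishes on the boundary of the cube, its $\mathbb Z^r$-periodic extension is continuous and in $W^{1,2}_{\rm loc}$. Let $\bm\chi:\R^r\to(0,1)^r$ apply the logistic function to each coordinate. Let $\bm\Gamma$ be its inverse, extended periodically and set to zero on the null set where it is undefined. For a shift $\bm c\in[0,1)^r$, define a channel and an estimator by
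\[
\bm g_{\bm c}(\bm\phi)=\bm g(\bm\chi(\bm W\bm\phi)+\bm c),\qquad \hat{\bm\xi}=\bm\Gamma(\bm f(\bm y)-\bm c).
\]
The channel is continuous. It is in $W^{1,2}_{\rm loc}$ because $\bm\phi\mapsto\bm\chi(\bm W\bm\phi)$ is a smooth submersion.

Let $\bm c$ be uniform and independent of everything else. Then $\bm z=\bm\chi(\bm\xi)+\bm c\bmod\mathbb Z^r$ is uniform and independent of $(\bm\phi,\bm v)$. Since $\bm\chi$ is Lipschitz,
\[
\E_{\bm c}\,\mathcal E(\bm g_{\bm c})\le CL^{2+2\omega}.
\]
The error $\bm\varepsilon=\bm f(\bm g(\bm z)+\bm v)-\bm z$ is independent of $\bm\xi$, and \eqref{eq:code} gives $\E|\bm\varepsilon|^2\le CL^{-2a}$. Moreover, $\hat{\bm\xi}=\bm\Gamma(\bm\chi(\bm\xi)+\bm\varepsilon)$.

We claim that, for every fixed $\bm\varepsilon$,
\begin{equation}\label{eq:shift}
\E|\bm\Gamma(\bm\chi(\bm\xi)+\bm\varepsilon)-\bm\xi|^2\le C|\bm\varepsilon|^2 .
\end{equation}
Let $m(\bm w)$ be the distance from $\bm w\in(0,1)^r$ to the boundary of the cube. Since $|\bm\Gamma(\bm w)|\ge\log(1/(2m))$, the density of $\bm\chi(\bm\xi)$ is at most
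\[
Cm^{-r}\exp\big(-c\log^2(1/(2m))\big)\le Cm^2 .
\]
Where $m\ge2|\bm\varepsilon|$, we have $|\bm\Gamma(\bm w+\bm\varepsilon)-\bm\Gamma(\bm w)|\le C|\bm\varepsilon|/m$. Elsewhere the density is at most $C|\bm\varepsilon|^2$, and $\bm\Gamma$ is square integrable over a period. Each region thus contributes at most $C|\bm\varepsilon|^2$, which proves \eqref{eq:shift}.

Hence $\E|\hat{\bm\xi}-\bm\xi|^2\le CL^{-2a}$. By Markov's inequality, there is a fixed $\bm c$ for which both the power and the mean squared error are at most three times their averages. By \eqref{eq:sand}, this channel satisfies
\[
\mathcal E(\bm g_{\bm c})\le C_1L^{2+2\omega},\qquad\Delta(\bm g_{\bm c})\le CL^{-2a},
\]
where $C_1$ does not depend on $L$. Choosing $L$ with $C_1L^{2+2\omega}=P$ gives $\Delta_t^\ast(P)\le CP^{-a/(1+\omega)}=CP^{-\gamma}$. \qed

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

(i) For a linear channel, \eqref{eq:lossform} gives $\Delta=\frac12\log\det(\bm I_r+\bm Q_{\bm\xi\bm\xi|\bm x,\bm y})$. The matrix $\bm Q_{\bm\xi\bm\xi|\bm x}-\bm Q_{\bm\xi\bm\xi|\bm x,\bm y}$ has rank at most $t$. By Weyl's inequalities, the $i$th largest eigenvalue of $\bm Q_{\bm\xi\bm\xi|\bm x,\bm y}$ is at least $\lambda_{i+t}$ for $i\le r-t$. This gives the stated floor. On the other hand, $\Delta_t^\ast(P)\to0$ by Theorem~\ref{thm:main}.

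(ii) Let $\mathcal E(\bm g)\le P$, and put $\bm G=\sigma_{\bm v}\bm X^{1/2}\in\R^{q\times q}$. Then $\tr(\bm G\bm G^T)=\mathcal E(\bm g)$. Let $\bm y'=\bm G\bm\phi+\bm v'$, where $\bm v'$ is independent white Gaussian noise of variance $\sigma_{\bm v}^2$. By \eqref{eq:fisher} and its equality case, $\bm y'$ loses no more information than $\bm y$.

Write $\bm y'=\bm G\bm M\bm\theta+\bm\zeta$, where $\bm M=\bm Q_{\bm\phi\bm\theta}\bm Q_{\bm\theta\bm\theta}^{-1}$ has rank $r$, and $\bm\zeta$ is Gaussian and independent of $(\bm\theta,\bm x)$. The statistic $(\bm G\bm M)^T\bm Q_{\bm\zeta\bm\zeta}^{-1}\bm y'$ is sufficient for $\bm\theta$. Choose $\bm T\in\R^{r\times q}$ with orthonormal rows whose span contains the range of $\bm Q_{\bm\zeta\bm\zeta}^{-1}\bm G\bm M$. Then $\bm T\bm y'=\bm T\bm G\bm\phi+\bm T\bm v'$ has the same gain as $\bm y'$. Its noise is white with variance $\sigma_{\bm v}^2$, and $\|\bm T\bm G\|^2\le P$.

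Thus every channel is matched by a feasible $r\times q$ matrix, which we pad with zero rows. These matrices form a compact set on which the gain is continuous, so one of them solves \eqref{eq:prob}. \qed

\end{document}
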